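# Optimal Non-Adaptive Sampling for Learning Sparse Additive Models in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f(\mathbf x)=\sum_{l\in S}\phi_l(x_l)$ on $[-1,1]^d$, where $S$ is an unknown set of at most $k$ coordinates. We ask how accurately the components $\phi_l$ can be recovered from $n$ exact point queries that are fixed in advance. For $C^5$ components, Tyagi, Krause and Gärtner obtained uniform error $O((k\log d/n)^4)$ and asked for lower bounds. We show that for $C^s$ components, with $s\ge2$ and $k\ge2$, the optimal worst-case error has order
$$\Big(\frac kn\Big)^{s}\Big(1+\frac{\log d}{k\log n}\Big)$$
once $n$ exceeds a constant multiple of $k$ and a fixed power of $\log d$. A polynomial-time algorithm attains this rate and identifies $S$. We also give a convex decoder that tolerates arbitrary bounded noise.

## 1 Introduction

When each evaluation of a function requires an experiment or a long simulation, the evaluations are often run in parallel, so all query points must be chosen before any value is seen. In high dimensions, smoothness alone does not make this task tractable [16]. A common additional hypothesis is that $f$ is a *sparse additive model* (SPAM):
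$$f(x_1,\dots,x_d)=\sum_{l\in S}\phi_l(x_l),\qquad |S|\le k\ll d. \tag{1.1}$$

Tyagi, Krause and Gärtner [1] gave a non-adaptive scheme that recovers $S$ and approximates every $\phi_l$ in the uniform norm. Their main theorem needs $n\gtrsim k\log d$ queries and gives error $O((k\log d/n)^4)$ for $C^5$ components. With high probability, one draw of their sampling set works for all $f$. They left open whether their bounds are optimal. This paper determines the optimal rate.

**Related work.** In regression, SPAMs are estimated from noisy random samples, usually in an $L^2$ norm [4, 5]. Point queries for more general functions of few variables are studied in [6, 7], where the cost is exponential in $k$.

The closest results are [2, 3]. Tyagi, Kyrillidis, Gärtner and Krause [2] first identify the active coordinates and then sample along them. For $C^s$ components this strategy gives error $O((k/n)^s)$, but it needs a second round of queries. Tyagi and Vybíral [3] recover the values of all components at a grid point from $O(k\log(d/k))$ non-adaptive queries. Interpolating these values gives error $O((k\log(d/k)/n)^s)$. Substituting the $0/1$ matrices of Bshouty and Mazzawi [8], and ignoring the cost of decoding, improves this to
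$$O\bigg(\Big(\frac kn\Big)^s\Big(1+\frac{\log(d/k)}{\log k}\Big)^s\bigg). \tag{1.2}$$
Throughout these non-adaptive schemes, the cost of not knowing $S$ is paid again at every grid point.

We borrow several tools. Estimating sparse gradients along the diagonal comes from [1], following [7], and we decode them by Prony's method (see [9]). We use Latin hypercubes [10] to meet a rank condition of the kind studied for search designs [11], and we verify it by reduction modulo a prime, as in [8]. Our quadrature uses a batch code [12] built from lines in a finite geometry, in the manner of [13, 14]. The lower bound combines fooling functions [16] with a counting argument familiar from separating systems [15].

**Our contributions.**

1. We give an efficient non-adaptive algorithm that replaces the second factor of (1.2) by $1+\log d/(k\log n)$, in the range stated in the abstract. If $k$ exceeds a fixed power of $\log d$, the rate $(k/n)^s$ holds for all $n\gtrsim k$, including budgets below $k\log d$.
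2. We prove a matching lower bound for every fixed sampling set and every decoder. In this range, a fixed set attains the two-round rate exactly when $\log d=O(k\log n)$. If instead $d\to\infty$ with $n$ fixed, the optimal exponent drops from $s$ to $s-1$.
3. For queries with errors of size at most $\kappa$, we give a convex decoder with error $O(((k+\log d)/n)^s+\kappa\min\{k,\log d\})$ for $n\gtrsim k\log d$.

## 2 Problem statement

We write $[N]=\{1,\dots,N\}$, and logarithms are natural. For a univariate function, $\|\cdot\|_\infty$ is the supremum norm on its domain. Fix integers $s\ge2$, $d\ge3$ and $2\le k\le d$. The positive constants $c,C,C_0,\dots$, and those implicit in $\asymp$, depend only on $s$.

Let $\mathcal F$ be the class of functions (1.1) on $[-1,1]^d$ whose components satisfy the following conditions, with known parameters $0<D\le B$ and $0<\delta\le2$.

1. $\phi_l\in C^s[-1,1]$ and $\|\phi_l^{(\nu)}\|_\infty\le B$ for $1\le\nu\le s$.
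2. $\int_{-1}^1\phi_l=0$.
3. $|\phi_l'|\ge D$ on some subinterval of $[-1,1]$ of length $\delta$.

For $s=5$ these are the assumptions of [1], except that we never query outside the cube. We put $\phi_l=0$ for $l\notin S$.

A non-adaptive scheme consists of at most $n$ query points and a decoder that maps the observed values to estimates $\phi_{\mathrm{est},l}$. The optimal worst-case error is
$$e_n=\inf_{\text{schemes}}\ \sup_{f\in\mathcal F}\ \max_{l\in[d]}\|\phi_{\mathrm{est},l}-\phi_l\|_\infty .$$
Except in Section 6, queries and arithmetic are exact.

## 3 The sampling scheme and algorithm

The scheme collects two kinds of information. Derivatives are cheap, because a directional derivative can carry arbitrary real coefficients. However, integrating derivative samples on a grid of $M$ cells only gives accuracy $M^{1-s}$. Values of the components are more expensive, so we obtain them at $Q$ *anchors*. The integration error then accumulates only between consecutive anchors, and the accuracy becomes $M^{1-s}/Q$.

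A *probe* $(\xi,\mathbf v)$ estimates $\langle\mathbf v,\nabla f(\xi)\rangle$ from two queries. Let $v_l^+=v_l$ if $v_l\xi_l\le0$ and $v_l^+=0$ otherwise, and let $\mathbf v^-=\mathbf v^+-\mathbf v$. If $\epsilon\|\mathbf v\|_\infty\le1$, both points $\xi+\epsilon\mathbf v^\pm$ lie in the cube. Taylor's theorem gives
$$\Big|\frac{f(\xi+\epsilon\mathbf v^+)-f(\xi+\epsilon\mathbf v^-)}{\epsilon}-\sum_l v_l\phi_l'(\xi_l)\Big|\le\epsilon kB\|\mathbf v\|_\infty^2. \tag{3.1}$$

Set $M=\lfloor n/(512k)\rfloor$ and $t_j=-1+2j/M$. The *gradient probes* are
$$\big((t_j,\dots,t_j),\ (1^i,2^i,\dots,d^i)\big),\qquad 0\le j\le M,\quad 0\le i<2k. \tag{3.2}$$
Given equispaced anchors $-1=u_1<\dots<u_Q=1$ and independent uniform permutations $\pi_{i,l}$ of $[Q]$, the *Latin hypercube points* are
$$\big(u_{\pi_{i,1}(a)},\dots,u_{\pi_{i,d}(a)}\big),\qquad i\in[m],\quad a\in[Q]. \tag{3.3}$$

**Algorithm 1** (budget $n$, tolerance $\tau$; the remaining parameters are set in Section E).

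1. Query the probes (3.2). In the same batch, query the points (3.3), or the probes of Lemma 3, or nothing further, according to the case of Theorem 1.
2. Use Lemma 1 to compute estimates $\hat z_{j,l}$ of $\phi_l'(t_j)$. Set $\widehat S=\{l:\max_j|\hat z_{j,l}|>\tau\}$.
3. If anchors are used, compute the values of $\phi_l-\phi_l(-1)$ at the anchors for $l\in\widehat S$, by Lemma 2 or Lemma 3.
4. For $l\in\widehat S$, output the estimate (4.2). For all other $l$, output zero.

Our first main result is the following. Proofs are in the supplementary material.

**Theorem 1.** *There are constants $C,C_0,C_1$ with the following property. Let $n\ge C_0k/\delta$ and $0<\tau<D/2$. For $f\in\mathcal F$, Algorithm 1 makes at most $n$ non-adaptive queries, uses $\mathrm{poly}(n,d)$ arithmetic operations, and returns $\widehat S=S$. Its parameters can be chosen so that*
$$\|\phi_{\mathrm{est},l}-\phi_l\|_\infty\le C\Lambda\Big(\frac kn\Big)^s\|\phi_l^{(s)}\|_\infty+C\tau\qquad(l\in S) \tag{3.4}$$
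*holds in any one of the following forms.*

- *(a) If $n\ge C_0k\log d$: with probability at least $1-1/d$, simultaneously for all $f\in\mathcal F$, with*
$$\Lambda=1+\frac{\log d}{k\log\big(en/(k\log d)\big)}.$$
- *(b) If $k\ge C_1(\log d)^{3s/(s-1)}$: with probability at least $1-1/d$, simultaneously for all $f\in\mathcal F$, with $\Lambda=1$.*
- *(c) For every $d$: deterministically, for all $f\in\mathcal F$, with $\Lambda=n/k$.*
- *(d) For every $d$ and each fixed $f\in\mathcal F$: with probability at least $1-(64k/n)^k$, with $\Lambda=1$.*

The tolerance $\tau$ affects the step size but not the number of queries, so it can be made arbitrarily small. For $s=5$ and fixed $B,D,\delta$, part (a) reaches accuracy $\varepsilon$ with
$$O\big(k\log d+k\varepsilon^{-1/5}+k^{4/5}(\log d)^{1/5}\varepsilon^{-1/5}\big)$$
queries, compared with $O(k\varepsilon^{-1/4}\log d)$ in [1]. The step size has polynomially many bits but is far smaller than in [1]. Section 6 gives a scheme that needs no small steps.

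## 4 Analyzing the algorithm

We treat Steps 2, 3 and 4 in turn.

**Gradient recovery stage.** At each $t_j$, the probes (3.2) approximate the first $2k$ moments of a $k$-sparse vector. We use a quantitative form of Prony's method.

**Lemma 1.** *Let $\mathbf z\in\mathbb R^d$ be $k$-sparse and let $|y_i-\sum_lz_ll^i|\le\eta$ for $0\le i<2k$. From $(y_i)$ one can compute in polynomial time a vector $\hat{\mathbf z}$ with $\|\hat{\mathbf z}-\mathbf z\|_\infty\le K^5\eta$, where $K=(k+1)(d+1)^k$.*

**Anchors from Latin hypercubes.** The decoder now knows $S$, but the queries were chosen without it. They must therefore determine the anchor values for every possible $S$.

**Lemma 2.** *Let $Q\ge64$. Call $S$ resolved if the only functions $g_l:[Q]\to\mathbb R$, $l\in S$, satisfying*
$$\sum_{l\in S}g_l(\pi_{i,l}(a))=0\qquad(i\in[m],\ a\in[Q])$$
*are constant functions. If $m\ge8k$, a given set of size at most $k$ is resolved with probability at least $1-(2/Q)^k$. If*
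$$m\ge C_2\Big(k+\frac{k\log d}{Q}+\frac{\log d}{\log(e+Q/k)}\Big), \tag{4.1}$$
*then with probability at least $1-1/d$ all such sets are resolved.*

When $S$ is resolved, solving a linear system gives every difference $\phi_l(u_a)-\phi_l(-1)$ exactly. In the total cost $mQ$, the term $k\log d$ appears only once.

**Anchors from coded quadrature.** Below $k\log d$ queries, (4.1) is too expensive. We then compute the increments $\int_{t_{j-1}}^{t_j}\phi_l'$ by a quadrature rule with many nodes. The next lemma shows that the extra nodes need no extra queries.

**Lemma 3.** *Let $k\ge(7q\log d)^3$. There is a randomized polynomial-time construction which, with probability at least $1-1/d$, has the following property. For any nodes $z_1,\dots,z_q\in[-1,1]$ and weights $w_1,\dots,w_q$, it supplies at most $128k$ probes, independent of $f$, with $\|\mathbf v\|_\infty\le2kd^{k+1}\max_i|w_i|$. Given $S$ and the probe values to within $\eta$, one can compute all the sums*
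$$W_l=\sum_{i=1}^q w_i\phi_l'(z_i),\qquad l\in S,$$
*to within $d^{Ck^2}\eta$ in polynomial time.*

**The final estimate.** Let $\psi_l$ be the piecewise polynomial of degree at most $s-2$ obtained from $(\hat z_{j,l})_{j=0}^M$ by Proposition 1 in Section A. Put $\Psi_l(x)=\int_{-1}^x\psi_l$. Given estimates $\hat g_l(a)$ of $\phi_l(u_a)-\phi_l(-1)$, let $\mathcal L_l$ be the piecewise linear function with values $\hat g_l(a)-\Psi_l(u_a)$ at the anchors. If there are no anchors, let $\mathcal L_l=0$. We output
$$\phi_{\mathrm{est},l}=\Psi_l+\mathcal L_l-\frac12\int_{-1}^1(\Psi_l+\mathcal L_l). \tag{4.2}$$

## 5 Optimality of the sampling scheme

Our second main result shows that the dependence on $d$ cannot be avoided.

**Theorem 2.** *Let $D\le B/2$ and $n\ge k$. Then*
$$e_n\ge cB\Big(\frac kn\Big)^s\min\Big\{\frac nk,\ 1+\frac{\log d}{k\log(en/k)}\Big\}.$$
*This holds even if $S$ is disclosed to the decoder after the query points have been fixed.*

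The proof finds $k$ coordinates that the sampling set treats almost identically on some interval. In many short windows of that interval, their components can take small steps that cancel in every query. We choose the signs so that these steps add up in one component.

**Corollary 1.** *Let $D\le B/2$ and $n\ge C_0k/\delta$. If $n\ge C\min\{k\log^2d,\ (\log d)^{4+3/(s-1)}\}$, then*
$$e_n\asymp B\Big(\frac kn\Big)^s\Big(1+\frac{\log d}{k\log n}\Big).$$
*If instead $\log d\ge n\log(en/k)$, then $e_n\asymp B(k/n)^{s-1}$.*

For $s=5$, the first condition holds whenever $n\ge C\log^5d$, for every $k$.

## 6 Impact of noise

Suppose that each query has an arbitrary error of size at most a known $\kappa$. We now use function values only.

Fix integers $2\le q\le k$ and $M\ge\max\{q,s\}$. Cover the grid $t_j=-1+2j/M$ by $\lceil M/(q-1)\rceil$ groups of $q$ points, each containing $t_0$. Draw independent uniform vectors $X^i,Y^i\in[q]^d$ for $i\le m=\lceil C_3k(q+\log d)\rceil$.

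For each group, label its points by $[q]$ and query $f$ at the points labelled $X^i$ and $Y^i$. Let $y_i$ be the difference of the two answers. For a tuple $g=(g_l)_{l\in[d]}$ of mean-zero functions on $[q]$, define
$$\|g_l\|^2=\frac1q\sum_ag_l(a)^2,\qquad Z_i(g)=\sum_l\big(g_l(X_l^i)-g_l(Y_l^i)\big).$$
Solve the following convex program, whose objective is the group lasso penalty [17]:
$$\min_g\ \sum_l\|g_l\|\quad\text{subject to}\quad|Z_i(g)-y_i|\le2\kappa,\quad i\in[m]. \tag{6.1}$$
Subtracting the value at $t_0$ gives estimates of $\phi_l(t_j)-\phi_l(-1)$. Interpolate these with degree $s-1$ by Proposition 1 and center the result.

**Theorem 3.** *This scheme makes at most $CkM(1+q^{-1}\log d)$ queries. With probability at least $0.99$, simultaneously for all $f$ of the form (1.1) satisfying Assumptions 1 and 2 and all errors bounded by $\kappa$,*
$$\max_{l\in[d]}\|\phi_{\mathrm{est},l}-\phi_l\|_\infty\le C(BM^{-s}+q\kappa).$$

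For $n\ge Ck\log d$, the choice $q=\min\{k,\lceil\log d\rceil\}$ gives the bound announced in the introduction. If also $k\ge\log d$, the error is $O(B(k/n)^s+\kappa\log d)$, whose first term is optimal. The choice $q=2$ gives the order of accuracy obtainable from [3].

## 7 Conclusion

We determined the optimal non-adaptive rate for uniform recovery of the components of a SPAM from exact queries, and attained it efficiently. For $n\ge C_0k/\delta$, the order of $e_n$ remains open only between the two regimes of Corollary 1, where $n$ is at most polylogarithmic in $d$. Even there, our bounds differ by a factor $O(1+\log\log d)$ whenever $n\ge C_0k\log d$. We have not shown that the dependence on $\kappa$ in Theorem 3 is optimal.

## References

[1] H. Tyagi, A. Krause and B. Gärtner. Efficient sampling for learning sparse additive models in high dimensions. *NIPS*, 2014.

[2] H. Tyagi, A. Kyrillidis, B. Gärtner and A. Krause. Algorithms for learning sparse additive models with interactions in high dimensions. arXiv:1605.00609.

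[3] H. Tyagi and J. Vybíral. Learning general sparse additive models from point queries in high dimensions. arXiv:1801.08499.

[4] P. Ravikumar, J. Lafferty, H. Liu and L. Wasserman. Sparse additive models. *J. R. Stat. Soc. B*, 71, 2009.

[5] G. Raskutti, M. J. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.*, 13, 2012.

[6] R. DeVore, G. Petrova and P. Wojtaszczyk. Approximation of functions of few variables in high dimensions. *Constr. Approx.*, 33, 2011.

[7] M. Fornasier, K. Schnass and J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 12, 2012.

[8] N. H. Bshouty and H. Mazzawi. On parity check (0,1)-matrix over $\mathbb Z_p$. ECCC TR09-067.

[9] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

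[10] M. D. McKay, R. J. Beckman and W. J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21, 1979.

[11] J. N. Srivastava. Designs for searching non-negligible effects. In *A Survey of Statistical Design and Linear Models*. North-Holland, 1975.

[12] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. *STOC*, 2004.

[13] A. G. Dimakis, A. Gál, A. S. Rawat and Z. Song. Batch codes through dense graphs without short cycles. arXiv:1410.2920.

[14] N. Polyanskii and I. Vorobyev. Constructions of batch codes via finite geometry. arXiv:1901.06741.

[15] G. Katona. On separating systems of a finite set. *J. Combin. Theory*, 1, 1966.

[16] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[17] M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B*, 68, 2006.

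[18] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Supplementary Material

Section A collects standard facts. Sections B–D prove the three lemmas, and Sections E–G prove the theorems.

## A Some general results

**Proposition 1.** *Let $1\le\nu\le s$, and let $z_1,\dots,z_N$ be $N\ge\nu+1$ equispaced nodes of $[a,b]$, including the endpoints. There is a linear map $\mathcal I$ from $\mathbb R^N$ to piecewise polynomials of degree less than $\nu$ such that, for all $g\in C^\nu[a,b]$ and $\mathbf y\in\mathbb R^N$,*
$$\|\mathcal I\mathbf y-g\|_\infty\le C\max_i|y_i-g(z_i)|+C\Big(\frac{b-a}{N}\Big)^\nu\|g^{(\nu)}\|_\infty.$$

*Proof.* Let $h$ be the spacing. On each cell, interpolate at $\nu$ consecutive nodes that include an endpoint of the cell. These nodes lie within $\nu h$ of every point of the cell. So the Lagrange basis polynomials are bounded there by $\nu^{\nu-1}$, and the interpolation remainder is at most $(\nu h)^\nu\|g^{(\nu)}\|_\infty/\nu!$. ∎

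Integrating $\mathcal I$ gives a quadrature rule with weights bounded by $C(b-a)$ and error at most $C(b-a)((b-a)/N)^\nu\|g^{(\nu)}\|_\infty$.

Section G uses three standard inequalities (see [18]). Here the $\sigma_i$ are independent uniform signs.

- *Khintchine.* $\mathbb E|\sum_i\sigma_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$.
- *Symmetrization and contraction.* For i.i.d. integrable random linear functionals $Z_i$ and a bounded set $G$ in a finite-dimensional space,
$$\mathbb E\sup_{g\in G}\Big|\sum_i\big(|Z_i(g)|-\mathbb E|Z_i(g)|\big)\Big|\le4\,\mathbb E\sup_{g\in G}\Big|\sum_i\sigma_iZ_i(g)\Big|.$$
- *Bernstein's maximal inequality.* Suppose each of $N\ge2$ sums has independent centered terms bounded by $b$, and variance at most $v$. Then the expected maximum of their absolute values is at most $C(\sqrt{v\log N}+b\log N)$.

## B Proof of Lemma 1

Consider a square Vandermonde matrix on at most $k+1$ distinct nodes in $[d]$. The entries of its inverse are coefficients of Lagrange polynomials, so they are at most $(d+1)^k$ in absolute value. Hence the inverse and its transpose have $\ell_\infty\to\ell_\infty$ norm at most $K$.

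Find $\theta\in\mathbb R^{k+1}$ with $\|\theta\|_\infty=1$ solving the $k$ homogeneous equations
$$\sum_{j=0}^k\theta_jy_{i+j}=0,\qquad 0\le i<k.$$
Put $P(x)=\sum_j\theta_jx^j$. Then $|\sum_lz_lP(l)l^i|\le(k+1)\eta$ for $i<k$. Inverting the Vandermonde matrix on the support of $\mathbf z$ gives $|z_lP(l)|\le K^2\eta$ for every $l$.

Since $\|\theta\|_\infty=1$, any $k+1$ elements of $[d]$ include one with $|P(l)|\ge1/K$. Let $T$ consist of $k$ indices with the smallest values of $|P(l)|$. Every $l\notin T$ then has $|P(l)|\ge1/K$, and therefore $|z_l|\le K^3\eta$.

Let $\hat{\mathbf z}$ be the vector supported on $T$ with $\sum_l\hat z_ll^i=y_i$ for $i<k$. For these $i$,
$$\Big|\sum_{l\in T}(\hat z_l-z_l)l^i\Big|\le\eta+kd^kK^3\eta\le K^4\eta.$$
One more inversion gives $|\hat z_l-z_l|\le K^5\eta$ on $T$. ∎

## C Proof of Lemma 2

**Reduction modulo 2.** Suppose $S$ is not resolved. Subtracting $g_l(1)$ from each $g_l$ shows that the homogeneous system
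$$g_l(1)=0\quad(l\in S),\qquad \sum_{l\in S}g_l(\pi_{i,l}(a))=\gamma\quad(i\in[m],\ a\in[Q])$$
has a nonzero real solution $(g,\gamma)$. Its coefficients are integers, so it has an integer solution whose entries are not all even. Some $g_l$ takes an odd value, since otherwise $\gamma$ would be even too.

Let $T$ be the set of such $l$. For $l\in T$, let $A_l$ be either the set where $g_l$ is odd or its complement, chosen so that $1\le|A_l|\le Q/2$. For every $i\in[m]$,
$$\sum_{l\in T}\mathbf 1_{\pi_{i,l}^{-1}(A_l)}\quad\text{is constant modulo }2. \tag{C.1}$$

Now fix any nonempty $T$ with $t=|T|\le k$, and any family $(A_l)_{l\in T}$ with $1\le|A_l|\le Q/2$. The sets $\pi_{i,l}^{-1}(A_l)$ are independent uniform subsets of their respective sizes. Let $\rho$ be the probability of (C.1) for one $i$. The probability that it holds for all $i$ is $\rho^m$. We bound $\rho$ in two ways.

**First bound.** Let $b=\max_l|A_l|$. Condition on all the random sets except one of size $b$. At most two choices of that set satisfy (C.1), so $\rho\le2/\binom Qb\le\binom Qb^{-1/2}$. For given $T$ and $b$ there are at most $\big(b\binom Qb\big)^t\le\binom Qb^{2k}$ families. Hence
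$$\sum_{\text{families on }T}\rho^{8k}\le\sum_{1\le b\le Q/2}\binom Qb^{-2k}\le Q^{-k}. \tag{C.2}$$
Summing over $T\subseteq S$ proves the first assertion.

**Second bound.** Select $t'=\min\{t,\lfloor Q/64\rfloor\}$ of the random sets, and generate each by drawing its elements without replacement. Condition on the other sets, and on everything except the last draws $z_1,\dots,z_{t'}$ of the selected sets. These draws are independent, and each is uniform on more than $Q/2$ elements.

Condition (C.1) requires the set of values occurring an odd number of times among the $z_j$ to be one of two fixed complementary sets. At most one of them has size at most $t'$. If neither does, (C.1) is impossible. Otherwise call that set $W$.

Call $j$ a *repeat* if $z_j\in W\cup\{z_1,\dots,z_{j-1}\}$. Under (C.1), each non-repeat is followed by a repeat with the same value. Distinct non-repeats have distinct values, so at least $t'/2$ indices are repeats. Given the earlier draws, $j$ is a repeat with probability at most $4t'/Q$. Thus
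$$\rho\le2^{t'}(4t'/Q)^{t'/2}=(16t'/Q)^{t'/2}.$$

If $t'=t$, then $Q/(16t)\ge\max\{4,Q/(16k)\}$, so $\log(1/\rho)\ge ct\log(e+Q/k)$. Otherwise $t'\ge Q/128$ and $\rho\le2^{-t'}$, so $\log(1/\rho)\ge ctQ/k$. In both cases (4.1), with $C_2$ large enough, gives $\rho^{m-8k}\le d^{-2t}$. By (C.2), the probability that some set is unresolved is at most
$$\sum_{t\ge1}d^t\,d^{-2t}\,Q^{-k}\le1/d.\qquad∎$$

## D Proof of Lemma 3

By Bertrand's postulate there is a prime $p$ with $8k\le p^3\le64k$. Put $r=\lceil5\log d\rceil$ and $R=2kd^{k+1}$. The hypothesis gives $p>2rq$.

**A sparse matrix with independent columns.** For each $l\in[d]$, draw $r$ independent uniform points of $\mathbb F_p^3$, and let $\Gamma_l$ be the set of points drawn. The probability that some $t\le k$ of these sets cover fewer than $t$ points is at most
$$\sum_{t=1}^kd^tp^{3t}(t/p^3)^{rt}\le\sum_{t\ge1}(64d^2\,8^{-r})^t\le\frac1{2d}.$$
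Assume that this does not happen.

Define a real matrix $\mathbf A$ with rows indexed by $\mathbb F_p^3$ and columns by $[d]$. For $b\in\Gamma_l$, draw $A_{b,l}$ independently and uniformly from $[R]$. Set all other entries to zero.

By Hall's theorem, any $k$ of the sets $\Gamma_l$ have distinct representatives. So the corresponding columns have a $k\times k$ minor that is a nonzero polynomial of degree $k$ in the random entries. By the Schwartz–Zippel lemma it vanishes with probability at most $k/R$. A union bound shows that any $k$ columns are independent, except with further probability $d^kk/R=1/(2d)$.

**Disjoint lines.** Consider the $p^3$ lines of $\mathbb F_p^3$ with a direction $(1,a,a^2)$, $a\in\mathbb F_p$. Any three of these $p$ directions are linearly independent. For each fixed $l$, we choose distinct lines $L_{l,b,i}\ni b$, for $b\in\Gamma_l$ and $i\in[q]$, such that the punctured lines $L_{l,b,i}\setminus\{b\}$ are pairwise disjoint.

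We do this greedily, making each new punctured line avoid all earlier lines for this $l$. An earlier line through $b$ excludes one direction. An earlier line not through $b$ spans a plane with $b$, and excludes at most the two directions in that plane. Since $p>2rq$, a direction is always available.

**The probes.** Use one probe for each point and one for each of these $p^3$ lines, so $2p^3\le128k$ in all. For every triple $(l,b,i)$, set the $l$-th coordinates of the probes as follows:
$$(\xi_l,v_l)=\begin{cases}(z_i,\ w_iA_{b,l})&\text{in the probe of the line }L_{l,b,i},\\(z_i,\ -w_iA_{b,l})&\text{in the probe of each point of }L_{l,b,i}\setminus\{b\}.\end{cases}$$
By the choice of lines, no coordinate of a probe is assigned twice. Set all unassigned coordinates to $(0,0)$.

Let $y_{b'}$ and $y_L$ be the exact directional derivatives for a point $b'$ and a line $L$. In the sum $y_{b'}+\sum_{L\ni b'}y_L$, the triple $(l,b,i)$ contributes $w_iA_{b,l}\phi_l'(z_i)$ multiplied by
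$$\mathbf 1[b'\in L_{l,b,i}]-\mathbf 1[b'\in L_{l,b,i}\setminus\{b\}]=\mathbf 1[b'=b].$$
Therefore
$$y_{b'}+\sum_{L\ni b'}y_L=\sum_{l\in S}A_{b',l}W_l\qquad(b'\in\mathbb F_p^3). \tag{D.1}$$

Each left-hand side is known to within $(p+1)\eta$. We solve (D.1) by least squares. The determinant of $\mathbf A_S^T\mathbf A_S$ is a positive integer and $\|\mathbf A_S\|_2\le8kR$, so the smallest singular value of $\mathbf A_S$ is at least $(8kR)^{-k}$. The error in each $W_l$ is thus at most $(8kR)^kp^{3/2}(p+1)\eta\le d^{Ck^2}\eta$. ∎

## E Proof of Theorem 1

Take $C_0$ large enough that $M\ge\max\{s,2/\delta\}$. Set $\epsilon=\tau/(Bn\,d^{C_4k^2})$ with $C_4$ sufficiently large. By (3.1), the outputs of Lemma 1, and those of Lemma 3 with weights bounded by a constant, are then accurate to within $\tau/M$. The gradient probes use $4k(M+1)\le n/2$ queries. Every step takes polynomially many arithmetic operations.

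**The active set.** If $l\notin S$, then $|\hat z_{j,l}|\le\tau$ for all $j$. If $l\in S$, the closure of the interval in Assumption 3 contains some $t_j$, and there $|\hat z_{j,l}|\ge D-\tau>\tau$. Hence $\widehat S=S$.

**The error in terms of the anchors.** Write $\beta_l=\|\phi_l^{(s)}\|_\infty$. By Proposition 1 with $\nu=s-1$, the function $\phi_l-\phi_l(-1)-\Psi_l$ is Lipschitz with constant
$$\mu_l=C(\tau+M^{1-s}\beta_l).$$
It differs from its piecewise linear interpolant at the anchors by at most $2\mu_l/(Q-1)$. Centering at most doubles a uniform error. So if the anchor values are accurate to within $\alpha_l$, then
$$\|\phi_{\mathrm{est},l}-\phi_l\|_\infty\le2\alpha_l+8\mu_l/Q. \tag{E.1}$$

**Part (c).** Use no anchors. The Lipschitz function above vanishes at $-1$, so the error is at most $4\mu_l$.

**Part (d).** Use (3.3) with $m=8k$ and $Q=\lfloor n/(16k)\rfloor\ge64$. This costs at most $n/2$ queries. By Lemma 2, $\alpha_l=0$ for all $l\in S$, except with probability at most $(2/Q)^k\le(64k/n)^k$. Now apply (E.1).

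**Part (a).** Put $w=n/(k\log d)\ge C_0$ and $\lambda=\log(ew)$, so that $k\Lambda=k+\lambda^{-1}\log d$. Use (3.3) with
$$Q=\lfloor c_0n/(k\Lambda)\rfloor,\qquad c_0=1/(24C_2),$$
and the least integer $m$ satisfying (4.1). Since $k\Lambda\le2k\log d$, we have $Q\ge64$ for large $C_0$.

To count queries, let $Q_1=c_0n\lambda/\log d\ge Q$. For large $C_0$ we have $Q_1/k=c_0w\lambda\ge\sqrt{ew}$. The function $x/\log(e+x/k)$ is increasing, so
$$\frac{Q\log d}{\log(e+Q/k)}\le\frac{Q_1\log d}{\lambda/2}=2c_0n.$$
Consequently $mQ\le2C_2(c_0n+n/C_0+2c_0n)\le n/2$. With probability at least $1-1/d$, Lemma 2 gives $\alpha_l=0$ for every $f$. Then (E.1) yields (3.4).

**Part (b).** If $n\ge C_0k\log d$, use part (a), where now $\Lambda\le2$. Otherwise $M\le C_0\log d$. Put $q=\max\{s,\lceil M^{1/(s-1)}\rceil\}$. For large $C_1$, the hypothesis gives $k\ge(7q\log d)^3$.

On each cell $[t_{j-1},t_j]$, apply Lemma 3 to the $q$-node rule of Section A with $\nu=s-1$. Use the same matrix $\mathbf A$ for all cells. This costs at most $256kM\le n/2$ queries.

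Take the $Q=M+1$ grid points as anchors, and estimate their values by summing the computed increments. Then
$$\alpha_l\le C(Mq)^{1-s}\beta_l+\tau\le CM^{-s}\beta_l+\tau,$$
and (E.1) gives (3.4) with $\Lambda=1$. ∎

## F Proofs of Theorem 2 and Corollary 1

Fix query points $\mathbf x^1,\dots,\mathbf x^n$. Call a family $(g_l)_{l\in T}$ of smooth centered functions, with $|T|=k$, *invisible* if
$$\|g_l^{(\nu)}\|_\infty\le B/4\quad(1\le\nu\le s),\qquad\sum_{l\in T}g_l(x_l^i)=0\quad(i\in[n]).$$
For such a family, the two functions $\sum_{l\in T}\big(\frac{3B}4x_l\pm g_l(x_l)\big)$ lie in $\mathcal F$, because their components have derivative at least $B/2\ge D$. They have the same active set and give the same answers. Every decoder therefore has error at least $\max_l\|g_l\|_\infty$ on one of them.

### F.1 The basic bound

Divide $[-1,1]$ into $N=\lfloor n/k\rfloor+1$ windows of length $h=2/N\in[k/n,1]$. Fix a nonzero smooth function with integral zero and support in $(0,1)$, and let $\chi_j$ be its rescaling to window $j$. For $l\in[k]$, put
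$$g_l=cBh^s\sum_j\theta_{l,j}\chi_j.$$
The queries impose $n<kN$ homogeneous equations on $\theta$, so there is a solution with $\|\theta\|_\infty=1$. For small $c$ the resulting family is invisible. Hence the error is at least $cB(k/n)^s$.

### F.2 Accumulating steps

Let
$$J=\Big\lfloor\min\Big\{\frac nk,\ \frac{\log(d/k)}{k\log(8en/k)}\Big\}\Big\rfloor$$
and suppose $J\ge1$. Partition $[-1,1]$ into $R=\lceil4n/(Jk)\rceil$ equal blocks. Partition each block into $2J$ equal windows, numbered from left to right. Since $JR\le5n/k$, the window length $h=1/(JR)$ is at least $k/(5n)$.

**Finding $k$ similar coordinates.** For each $l\in[d]$, choose a block that contains $x_l^i$ for at most $n/R\le Jk/4$ indices $i$. The *signature* of $l$ consists of this block and the set of pairs $(i,j)\in[n]\times[2J]$ such that $x_l^i$ lies in its $j$-th window.

For real $0<u\le N$ we have $\sum_{i\le u}\binom Ni\le(eN/u)^u$. Taking $N=2Jn$ and $u=Jk/4$, and using $Jk\ge2$, the number of signatures is at most
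$$R\,(8en/k)^{Jk/4}\le(8en/k)^{Jk}\le d/k.$$
So some set $T$ of $k$ coordinates has a common signature. We work in their common block.

**Invisible plateaus.** For $j\in[J]$, let $P_j$ be a smooth function that rises from $0$ to $1$ across window $j$ and falls back to $0$ across window $2J+1-j$. It equals $1$ between these windows and $0$ beyond them. Rescaling one fixed smooth step gives $\|P_j^{(\nu)}\|_\infty\le Ch^{-\nu}$ for $\nu\le s$. Every $P_j$ vanishes at $-1$ and equals $1$ at the midpoint of the block.

Let $E_j$ be the set of $i$ for which $x_l^i$ lies in window $j$ or $2J+1-j$. This set is the same for all $l\in T$. For $i\notin E_j$, the signature determines the value $P_j(x_l^i)\in\{0,1\}$, so this value is also the same for all $l\in T$. Hence every vector in
$$V_j=\Big\{\theta\in\mathbb R^T:\ \sum_l\theta_l=0,\ \ \sum_l\theta_lP_j(x_l^i)=0\text{ for }i\in E_j\Big\}$$
satisfies $\sum_l\theta_lP_j(x_l^i)=0$ for all $i\in[n]$.

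Since $\sum_j|E_j|\le Jk/4$, at least $J/2$ indices $j$ have $|E_j|<k/2$. Call them *good*. For good $j$,
$$\dim V_j\ge k-1-\frac{k-1}2\ge\frac k4.$$
Let $\theta^{(j)}$ be a vertex of the polytope $V_j\cap[-1,1]^T$. At least $\dim V_j\ge k/4$ of its coordinates equal $\pm1$.

**Aligning the signs.** By averaging, some $l^*\in T$ has $|\theta_{l^*}^{(j)}|=1$ for at least $J/8$ good indices $j$. Replace $\theta^{(j)}$ by its negative where needed, so that $\theta_{l^*}^{(j)}\ge0$ for all good $j$. Put
$$G_l=cBh^s\sum_{j\text{ good}}\theta_l^{(j)}P_j,\qquad g_l=G_l-\frac12\int_{-1}^1G_l.$$

Different plateaus vary on disjoint windows, so the derivative bounds hold for small $c$. Also $\sum_lG_l\equiv0$, so the subtracted means sum to zero, and $\sum_lg_l(x_l^i)=\sum_lG_l(x_l^i)=0$. The family $(g_l)$ is therefore invisible.

Between $-1$ and the midpoint of the block, $g_{l^*}$ increases by at least $cBh^sJ/8$. Hence $\|g_{l^*}\|_\infty\ge cBh^sJ/16$.

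Together with Section F.1, this gives $e_n\ge cB(k/n)^s\max\{1,J\}$. Theorem 2 follows because $\log d\le\log(d/k)+k$ and $\log(8en/k)\le4\log(en/k)$. ∎

### F.3 Proof of Corollary 1

Write $L=\log d$, and let $\tau\to0$ in Theorem 1. Consider the first assertion.

If $k\ge C_1L^{3s/(s-1)}$, then Theorem 1(b) and Theorem 2 give $e_n\asymp B(k/n)^s$, as required. Otherwise the hypothesis, with $C$ large, implies $n\ge C_0kL$, since $1+3s/(s-1)=4+3/(s-1)$. So Theorem 1(a) applies.

If $k\ge L$, then $\Lambda\le2$ and again $e_n\asymp B(k/n)^s$. If $k<L$, the hypothesis implies $n\ge kL^2\ge(kL)^{3/2}$. Both $\log(en/(kL))$ and $\log(en/k)$ are then of order $\log n$. Since $n/k\ge L^2$, the minimum in Theorem 2 has the order of its second term, and the two bounds match.

The second assertion follows from Theorem 1(c) and Theorem 2. ∎

## G Proof of Theorem 3

There are at most $3M/q$ groups, each using $2m$ queries, which gives the query bound. Define
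$$N(g)=\sum_l\|g_l\|,\qquad E(g)=\mathbb E|Z_1(g)|,\qquad\widehat E(g)=\frac1m\sum_i|Z_i(g)|.$$

**A lower bound in expectation.** We claim that for every $T\subseteq[d]$,
$$\sum_{l\in T}\|g_l\|\le\sqrt{q+|T|}\;E(g). \tag{G.1}$$
We may assume $g_l\ne0$ for $l\in T$. The variables $\omega_l=g_l(X_l^1)-g_l(Y_l^1)$ are independent and symmetric. For $l\in T$, the variable $\zeta_l=\omega_l/(\sqrt2\|g_l\|)$ satisfies $\mathbb E\zeta_l^2=1$ and $\zeta_l^2\le q$. The Khintchine and Cauchy–Schwarz inequalities give, with $0/0=0$,
$$E(g)\ge\mathbb E\Big(\frac12\sum_{l\in T}\omega_l^2\Big)^{1/2}\ge\sum_{l\in T}\|g_l\|\ \mathbb E\frac{\zeta_l^2}{(\sum_{j\in T}\zeta_j^2)^{1/2}}.$$
In the $l$-th denominator, bound $\zeta_l^2$ by $q$. By independence and Jensen's inequality, the expectation is then at least $(q+|T|)^{-1/2}$. This proves (G.1).

**Uniform deviation.** A linear functional on $\{N(g)\le1\}$ attains its maximum at a tuple with one nonzero block. The unit sphere of each block has a $\frac12$-net with at most $5^q$ points. So the maximum is at most twice the largest absolute value over $d\,5^q$ fixed tuples.

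For each such tuple, the terms $\sigma_iZ_i(g)$ have variance $2$ and are bounded by $\sqrt{2q}$. Put $H=q+\log d$, and note that $m\ge qH$ for $C_3\ge1$. The last two inequalities of Section A give
$$\mathbb E\sup_{N(g)\le1}|\widehat E(g)-E(g)|\le\frac Cm\big(\sqrt{mH}+\sqrt q\,H\big)\le\frac{2C}{\sqrt{C_3k}}.$$
For large $C_3$, Markov's inequality shows that with probability at least $0.99$,
$$|\widehat E(g)-E(g)|\le\frac{N(g)}{8\sqrt k}\qquad\text{for all }g. \tag{G.2}$$
This event does not depend on $f$, the errors or the group.

**Recovery.** Fix a group. Let $g^*$ be the tuple of true component values on it, each centered to have mean zero. It is feasible for (6.1). Let $\hat g$ be a minimizer and put $\Delta=\hat g-g^*$.

Feasibility gives $\widehat E(\Delta)\le4\kappa$. Minimality and the triangle inequality give $N(\Delta)\le2\sum_{l\in S}\|\Delta_l\|$, which is at most $2\sqrt{2k}\,E(\Delta)$ by (G.1). Then (G.2) gives $E(\Delta)\le4\kappa+E(\Delta)/2$, so $E(\Delta)\le8\kappa$. Applying (G.1) with $T=\{l\}$,
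$$\max_a|\Delta_l(a)|\le\sqrt q\,\|\Delta_l\|\le8\sqrt{q(q+1)}\,\kappa\le10q\kappa.$$

Every group contains $t_0=-1$, so all differences $\phi_l(t_j)-\phi_l(-1)$ are recovered to within $20q\kappa$. Proposition 1 with $\nu=s$, followed by centering, gives the stated bound. ∎
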